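\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\begin{document}
\title{Constrained Equilibria of a Uniform Binary AND-OR Tree: a Proof by One Linear Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider independent distributions on the leaves of a uniform binary AND-OR tree under which the root has the value 0 with a prescribed probability $r$, where $0<r<1$. Suzuki and Niida [2015, Ann. Pure Appl. Logic] proved that if such a distribution maximizes the expected cost of the best alpha-beta pruning algorithm, then the leaves are identically distributed. We give a simpler proof, consisting of one short induction with no differentiation. It shows that the optimal cost of every independent distribution is bounded by a linear function of the probability of the root, and that at $r$ only the identical distribution attains the bound. The induction step amounts to completing a square. We also give short self-contained proofs of the unconstrained version (Liu and Tanaka) and of the version for algorithms that need not be depth-first (Suzuki).
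\end{abstract}

\section{Introduction}

Alpha-beta pruning evaluates a game tree depth-first and skips the sub-trees that can no longer affect the result. Its analysis goes back to Knuth and Moore \cite{KM75}. For bi-valued leaves that are independent and identically distributed, Pearl \cite{Pe80} analyzed its expected cost, and Tarsi \cite{Ta83} proved its optimality on balanced trees. Saks and Wigderson \cite{SW86} studied randomized algorithms and correlated inputs.

Between the independent identical distributions (IIDs) and the correlated ones lie the independent distributions (IDs), in which each leaf has its own probability. For an ID $d$ on a uniform binary AND-OR tree, write $c(d)$ for the least expected number of leaves probed by an alpha-beta pruning algorithm, and $p(d)$ for the probability that the root has the value 0. Liu and Tanaka stated the following.

\begin{theorem}[Liu and Tanaka \cite{LT07}] \label{thm:lt}
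On a uniform binary AND-OR tree, an ID that maximizes $c$ among all IDs is an IID.
\end{theorem}

Suzuki and Niida \cite{SN15} supplied a proof by way of a constrained version, which is our subject.

\medskip
\noindent
\textbf{Main Theorem} (Theorem~\ref{thm:main}; Suzuki and Niida \cite{SN15})
\textit{Let $0<r<1$. On a uniform binary AND-OR tree, an ID that maximizes $c$ among the IDs $d$ with $p(d)=r$ is an IID.}
\medskip

Their proof first shows, by two inductions, that the ratios $\mathrm{cost}/\mathrm{prob}$ and $\mathrm{cost}'/\mathrm{prob}'$ are monotone along the IIDs. It then solves a constrained extremum problem by differentiation, treats sub-trees of probability 0 or 1 separately, and ends with a further induction. Peng, Peng, Ng, Tanaka and Yang \cite{PPNTY17} extended the theorem to balanced multi-branching trees. The algorithms in both papers are depth-first, as explained in \cite{Su18}. There, Suzuki removed this restriction by combining their theorems with that of Tarsi.

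We replace all the steps of the proof in \cite{SN15} by the following lemma.

\medskip
\noindent
\textbf{Lemma}~\ref{lem:line}
\textit{For a uniform binary AND-OR tree or OR-AND tree and $0<r<1$, there are $\lambda,\mu>0$ such that every ID $d$ satisfies
\[
c(d)\le \lambda\, p(d)+\mu\,(1-p(d)).
\]
Among the IDs with $p(d)=r$, equality holds for the IID and for no other.}
\medskip

The lemma is easy because a linear bound on the two sub-trees telescopes when it is substituted into the recurrence for the cost. We recall that recurrence in section~\ref{section:notation} and prove the lemma in section~\ref{section:line}. The main theorem follows in one line in section~\ref{section:main}.

The remaining sections are supplements, on which this proof does not depend. Section~\ref{section:lt} derives Theorem~\ref{thm:lt}. Section~\ref{section:general} extends both theorems to arbitrary deterministic algorithms, and includes a proof of the case of Tarsi's theorem that is needed. Section~\ref{section:remarks} relates our lemma to those of \cite{SN15} and adapts it to depth-first algorithms on balanced multi-branching trees.

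\section{Notation and Conventions} \label{section:notation}

Until section~\ref{section:remarks}, trees are uniform and binary: each internal node has two children, and all leaves lie at the same depth $h\ge0$, the \emph{height}. Layers of AND-gates alternate with layers of OR-gates. We speak of an \emph{AND-OR tree} or an \emph{OR-AND tree} according as the root is an AND-gate or an OR-gate. A single leaf counts as both.

An \emph{ID} gives the leaves independent values in $\{0,1\}$. Probabilities 0 and 1 are allowed. It is an \emph{IID} if all leaves have the same distribution. For each $r\in[0,1]$ there is exactly one IID $e$ with $p(e)=r$. Indeed, a layer of gates transforms the common probability $x$ of the value 0 into $x^2$ or $1-(1-x)^2$, and both maps are increasing bijections of $[0,1]$.

An \emph{algorithm} is a deterministic decision tree that finds the value of the root on every truth assignment and probes no leaf twice. Its expected number of probes under $d$ is written $C(A,d)$. We call it \emph{depth-first}, or an \emph{alpha-beta pruning algorithm}, if it obeys two rules at every node $v$. After a first probe below $v$, it stays below $v$ until the answers determine the value of $v$; and once that value is determined, it makes no more probes below $v$. The order of the probes may depend on earlier answers. Thus
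\[
c(d)=\min_{A:\ \text{depth-first}} C(A,d).
\]

\emph{Duality} means exchanging AND with OR and 0 with 1. It preserves costs, and turns $p(d)$ into $1-p(d)$.

Suppose that $h\ge1$ and the root is an AND-gate. Given an ID $d$, let $d_1,d_2$ be its restrictions to the two sub-trees under the root. Let $a,b$ be the probabilities that these sub-trees have the value \textbf{1}. Then $p(d)=1-ab$, and we have the standard recurrence
\begin{equation} \label{eq:rec}
c(d)=\min\{\,c(d_1)+a\,c(d_2),\ \ c(d_2)+b\,c(d_1)\,\}.
\end{equation}
To see this, note that a depth-first algorithm evaluates one sub-tree, and then evaluates the other exactly when the first has the value 1. By independence, the answers from the first do not change the distribution on the second. So the cost is at least one of the two expressions. Each expression is attained by running optimal algorithms for the sub-trees in succession.

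\section{A Linear Relationship between Cost and Probability} \label{section:line}

\begin{lemma} \label{lem:line}
Let $T$ be an AND-OR tree or an OR-AND tree, let $0<r<1$, and let $e$ be the IID on $T$ with $p(e)=r$. There are $\lambda,\mu>0$ such that every ID $d$ on $T$ satisfies
\begin{equation} \label{eq:line}
c(d)\le \lambda\,p(d)+\mu\,(1-p(d)),
\end{equation}
and such that, when $p(d)=r$, equality holds if and only if $d=e$.
\end{lemma}

\begin{proof}
We use induction on the height. For a single leaf, take $\lambda=\mu=1$; here $e$ is the only ID with $p(d)=r$.

For the induction step, duality lets us assume that the root is an AND-gate. Put $s=\sqrt{1-r}$. Under $e$, each of the two sub-trees has the value 1 with probability $s$. Let $\lambda,\mu$ be the constants for these sub-trees given by the induction hypothesis, with $1-s$ in place of $r$.

Let $d$ be any ID on $T$, and name the sub-trees so that $a\le b$. Then
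\begin{equation} \label{eq:square}
ab+s^2-2sa=(a-s)^2+a(b-a)\ge0 .
\end{equation}
Applying \eqref{eq:rec}, the induction hypothesis and \eqref{eq:square} in turn, we obtain
\begin{align}
c(d)&\le c(d_1)+a\,c(d_2) \label{eq:step1}\\
&\le \lambda(1-a)+\mu a+a\bigl(\lambda(1-b)+\mu b\bigr) \label{eq:step2}\\
&= \lambda(1-ab)+\mu\,(ab+a) \notag\\
&\le \lambda(1-ab)+\mu\Bigl(ab+\frac{ab+s^2}{2s}\Bigr) \label{eq:step3}\\
&= \Bigl(\lambda+\frac{\mu s}{2}\Bigr)(1-ab)+\frac{\mu(1+s)^2}{2s}\,ab . \notag
\end{align}
Since $p(d)=1-ab$, this is \eqref{eq:line} for $T$, with positive constants that do not depend on $d$.

If $d=e$, then $a=b=s$ and $d_1,d_2$ are the same IID, so \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} are equalities. Conversely, suppose that all three are equalities. By \eqref{eq:square}, equality in \eqref{eq:step3} gives $a=s>0$ and then $b=s$. As $a>0$, equality in \eqref{eq:step2} means that both $d_1$ and $d_2$ attain their bound. By the induction hypothesis, each is the IID with $p(d_i)=1-s$. Hence $d=e$.
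\end{proof}

\section{Main Theorem} \label{section:main}

\begin{theorem}[\textbf{Main Theorem}; Suzuki and Niida \cite{SN15}] \label{thm:main}
Let $T$ be a uniform binary AND-OR tree and let $0<r<1$. If $d$ is an ID on $T$ with $p(d)=r$ and
\[
c(d)=\max\{\,c(\delta):\ \delta\text{ is an ID on $T$ with }p(\delta)=r\,\},
\]
then $d$ is an IID.
\end{theorem}

\begin{proof}
Take $e,\lambda,\mu$ as in Lemma~\ref{lem:line}. Every ID $d\ne e$ with $p(d)=r$ satisfies
\begin{equation} \label{eq:strict}
c(d)<\lambda r+\mu(1-r)=c(e),
\end{equation}
so $e$ is the unique maximizer.
\end{proof}

\section{Proof of the Liu--Tanaka Theorem} \label{section:lt}

As in \cite{SN15}, the task is to exclude maximizers with $p(d)\in\{0,1\}$. For all heights $h\ge2$, a comparison with the classical golden-ratio IID \cite{Pe80} suffices.

\begin{proof}[Proof of Theorem~\ref{thm:lt}]
Height 0 is trivial. At height 1 we have $c(d)=1+\min\{a,b\}$, which is largest only for the IID with $a=b=1$. Let $h\ge2$.

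Suppose that the root has the value 1 almost surely. If an AND-gate is almost surely 1, then so are both of its children. If an OR-gate is almost surely 1, then by independence so is one of its children, and we evaluate that child first. By induction, $c(d)\le2^m$, where $m$ is the number of AND layers. Together with the dual argument, this gives
\[
c(d)\le 2^{\lceil h/2\rceil}\qquad\text{whenever } p(d)\in\{0,1\}.
\]

Now put $s=(\sqrt5-1)/2$, so that $1-s=s^2$. Let $e$ be the IID under which the root, an AND-gate, has the value 1 with probability $s^2$. Each child has the value 0 with probability $1-s=s^2$, which is the dual situation. Thus \eqref{eq:rec} yields $c(e)=(1+s)^h$. From $(1+s)^2>2$ and $(1+s)^3>4$ we get $c(e)>2^{\lceil h/2\rceil}$.

Therefore a maximizer $d$ satisfies $0<p(d)<1$, and Theorem~\ref{thm:main} applies with $r=p(d)$.
\end{proof}

\section{Comparison with Non-Depth-First Algorithms} \label{section:general}

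Let $c^*(d)$ be the minimum of $C(A,d)$ over all algorithms. Clearly $c^*\le c$, and the inequality can be strict for an ID \cite{Su18}. To pass from $c$ to $c^*$, Suzuki \cite{Su18} uses the following fact.

\begin{proposition}[Tarsi \cite{Ta83}, binary case] \label{prop:tarsi}
If $e$ is an IID with $0<p(e)<1$ on an AND-OR tree or an OR-AND tree $T$, then $c^*(e)=c(e)$.
\end{proposition}

We include a proof for completeness. Working upward from the leaves is Tarsi's idea; see also \cite{SW86} and the treatment of twin leaves in \cite{GHJM06}. In place of his exchange argument we use a randomized simulation, of the kind found in composition theorems for query complexity such as \cite{GLSS19}.

\begin{proof}
We use induction on the height, the case of a single leaf being trivial. By duality, assume that the parents of the leaves are AND-gates. Let $t\in(0,1)$ be the probability that a leaf has the value 1. Deleting the leaves gives a tree $T^-$ with an IID $e^-$, under which each leaf has the value 1 with probability $t^2$.

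For an IID, \eqref{eq:rec} and its dual express $c$ as a product with one factor $1+x$ for each layer of gates. Here $x$ is the probability that an input of the layer is 1 (for AND) or 0 (for OR). Hence $c(e)=(1+t)\,c(e^-)$. By the induction hypothesis, it remains to show that every algorithm $A$ on $T$ satisfies
\begin{equation} \label{eq:sim}
c^*(e^-)\le \frac{C(A,e)}{1+t}.
\end{equation}

Let $y=(y_v)$ be drawn from $e^-$. For each leaf $v$ of $T^-$, choose $J_v\in\{1,2\}$ with $\Pr[J_v=1]=1/(1+t)$, and a bit $z_v$ with $\Pr[z_v=1]=t$. All these choices are independent of each other and of $y$. Define a pair of bits
\[
X_v=\begin{cases}
(y_v,\ y_v\vee z_v) & \text{if } J_v=1,\\
(1,\ y_v) & \text{if } J_v=2.
\end{cases}
\]
The conjunction of the two bits is $y_v$. The pair is $(1,1)$ with probability $t^2$, and $(1,0)$ with probability $\frac{t}{1+t}(1-t^2)=t(1-t)$. With the remaining probability $1-t$ we have $J_v=1$ and $y_v=0$, and the pair is $(0,z_v)$. So the two bits are independent, and each is 1 with probability $t$.

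Define a procedure $B$ on $T^-$ as follows. It runs $A$, and answers the $j$-th query of $A$ below $v$ with the $j$-th bit of $X_v$, whichever child of $v$ is queried. To do so, it probes $y_v$ at the $J_v$-th query below $v$, and at no other time.

Giving the unused bits to the unqueried leaves extends the answers to an assignment on $T$ in which each $v$ has the value $y_v$. Hence, for every fixed choice of the $J_v$ and $z_v$, the procedure $B$ is a correct algorithm on $T^-$. Its expected number of probes is therefore at least $c^*(e^-)$.

On the other hand, each answer is a fresh independent bit, so the simulated run of $A$ is distributed as under $e$. Condition on any sequence of answers after which $A$ makes a query below $v$. By independence, only an earlier answer below $v$ carries information on $J_v$. Thus the conditional probability that this query causes a probe is
\begin{itemize}
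\item $\Pr[J_v=1]=1/(1+t)$, if it is the first query below $v$;
\item $\Pr[J_v=2]/t=1/(1+t)$, if it is the second and the first answer was 1;
\item $0$, if it is the second and the first answer was 0.
\end{itemize}
Summing over the queries of $A$, the expected number of probes of $B$ is at most $C(A,e)/(1+t)$. This proves \eqref{eq:sim}.
\end{proof}

\begin{theorem}[Suzuki \cite{Su18}] \label{thm:general}
Theorems~\ref{thm:lt} and \ref{thm:main} hold with $c^*$ in place of $c$.
\end{theorem}

\begin{proof}
For $h\le1$ we have $c^*=c$. Let $h\ge2$, and let $d$ be a competing ID that is not an IID. In either theorem, \eqref{eq:strict} or section~\ref{section:lt} provides a competing IID $e$ with $0<p(e)<1$ and $c(d)<c(e)$. Then $c^*(d)\le c(d)<c(e)=c^*(e)$, so $d$ is not a maximizer.
\end{proof}

The same inequalities apply to the minimum over any class of algorithms that contains the depth-first ones, since that minimum lies between $c^*$ and $c$.

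\section{Concluding Remarks} \label{section:remarks}

Why is one induction enough? Regard the cost of an IID on an OR-AND tree as a function of the probability of the root. The two monotonicity lemmas of \cite{SN15} say, in effect, that this function is concave and that its tangent lines are positive at 0. The right-hand side of \eqref{eq:line} is the tangent line at $r$, so the underlying geometry is that of Suzuki and Niida. Trading a constraint for a linear term is, of course, the usual Lagrangian device.

Our contribution is to make this one line the induction hypothesis, and to assert it for \emph{all} IDs. The curve itself then never has to be studied, no extremum problem arises, and sub-trees of probability 0 or 1 need no separate treatment.

The telescoping is not special to two children. Consider depth-first algorithms on a balanced tree, in which all leaves have the same depth and internal nodes of equal depth have equally many children, at least two. Let the root be an AND-gate whose $k$ children have the value 1 with probabilities $a_1\le\dots\le a_k$, and put $q=a_1\cdots a_k=1-p(d)$. With $s=(1-r)^{1/k}$, the induction step becomes
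\begin{align*}
c(d)\le\sum_{j=1}^k a_1\cdots a_{j-1}\,c(d_j)
&\le\lambda(1-q)+\mu\sum_{j=1}^k a_1\cdots a_j\\
&\le\lambda(1-q)+\mu\sum_{j=1}^k q^{j/k}.
\end{align*}
The last expression is nonnegative and strictly concave in $q\in[0,1]$. Its tangent line at $q=1-r$ is therefore an upper bound that is positive at $q=0$ and $q=1$, and these two values are the new constants.

The IID with $q=1-r$ attains this bound, because every depth-first algorithm enters a $j$-th sub-tree with probability $s^{j-1}$, whatever order it uses. Conversely, equality at $q=1-r$ forces $a_1=q^{1/k}=s$, hence $a_j=s$ for all $j$, and hence equality in every sub-tree. So Lemma~\ref{lem:line} and Theorem~\ref{thm:main} hold for balanced trees, which recovers the constrained theorem of Peng et al.\ \cite{PPNTY17}.

\end{document}
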